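# Mixed decompositions: pricing half of the resource space and rationing the other half takes Õ(√m) rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual decomposition steers the participants of a separable convex program with prices, and primal decomposition steers them with quotas. This article determines how many rounds can be saved by combining the two when there are $m$ coupling constraints. The participants are assumed to have private convex costs with values in $[0,1]$ on a common, known convex set.

Alternating between the two classical subproblems does not remove the linear dependence on $m$. For a suitable set and two participants, every deterministic method of that kind needs $\Omega(m)$ rounds to reach constant accuracy. Combining prices and quotas inside one subproblem does remove it. We price a random subspace of half the dimension, ration the remaining directions, and add one fixed linear inequality if the set is not symmetric. A feasible $\varepsilon$-optimal allocation is then found in $O(\sqrt m\,\mathrm{polylog}(m)/\varepsilon^5)$ rounds, for every closed convex set without lines that has the equal split in its interior, and for any number of participants. At constant accuracy, the factor $\sqrt m$ is optimal among deterministic methods that keep one subspace throughout.

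## 1 Introduction

A decomposition method lets a controller coordinate many participants without learning their cost functions. Every exchange with the participants costs time and signaling, so the number of rounds is the main measure of efficiency.

Morell, López Vicario and Seco-Granados [1] proposed that the controller should work with both classical subproblems. Their coupled-decompositions method (CDM) posts a price, converts the resulting demands into a feasible allocation, and asks for the marginal prices of that allocation. It handles one coupling constraint, and its reported gains suggest a general question. Can primal–dual interaction reduce the complexity of decomposition when many resources are shared?

The benchmark is the cutting-plane method in price space, which needs about $m$ rounds for $m$ resources, up to logarithmic factors. We show that the answer depends on how the two domains are coupled. Alternating between them leaves this barrier in place. Splitting the resource space between them lowers it to $\sqrt m$.

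The contributions are: (i) a mixed decomposition method with a convergence proof for an arbitrary priced subspace; (ii) an $\tilde O(\sqrt m/\varepsilon^5)$ bound on its rounds, independent of the number of participants, for bounded convex costs on a common convex set (Theorem 1); (iii) an $\Omega(m)$ lower bound for deterministic methods built from the classical subproblems (Theorem 2); and (iv) an $\Omega(\sqrt m)$ lower bound for deterministic methods that use a single priced subspace (Theorem 3). Only rounds are counted, and all computations are assumed exact. The gain over cutting planes concerns many resources and moderate accuracy.

Section 2 states the problem and discusses earlier methods. Section 3 presents the method and proves its convergence. Section 4 derives the upper and lower bounds. Section 5 gives two applications and Section 6 concludes.

## 2 Problem formulation and existing solutions

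### 2.1 Problem formulation

Write $\operatorname{avg}_j$ for $\frac1J\sum_{j=1}^J$. The problem is

$$
F^*=\inf\Big\{F(y)=\operatorname{avg}_j f_j(y_j)\;:\;y_j\in K,\ \ \sum_j y_j=0\Big\}. \tag{1}
$$

The vector $y_j\in\mathbb R^m$, with $m\ge2$, is the deviation of participant $j$ from an equal share of the resources. In the setting of [1], $f_j$ is the optimal value of that participant's primal subproblem. We assume the following throughout.

* The set $K$ is closed and convex, contains no line, has $0$ in its interior, and is known to the controller.
* Each $f_j:K\to[0,1]$ is convex, lower semicontinuous and private.

No smoothness or Lipschitz condition is imposed. The *error* of a feasible allocation $y$ is $F(y)-F^*$. The relevant prices form the set

$$
P=\{\mu:\langle\mu,z\rangle\ge-1\ \text{ for all }z\in K\}=-K^\circ ,
$$

where $K^\circ$ is the polar of $K$.

Suppose for now that $K$ is compact. Given a subspace $E\subseteq\mathbb R^m$, a quota $q\in\operatorname{int}K$ and a price $\pi$, the *mixed subproblem* is

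$$
\varphi_j=\min\{f_j(z)+\langle\pi,z\rangle:\ z\in K,\ z-q\in E\}. \tag{2}
$$

The participant returns a minimizer $y_j$, its cost, and a multiplier $\nu_j\in E^\perp$ such that

$$
f_j(z)+\langle\pi,z\rangle\ \ge\ \varphi_j+\langle\nu_j,z-q\rangle\qquad\text{for all }z\in K. \tag{3}
$$

The multiplier exists because the value of (2), as a function of the quota, is convex, finite near $q$ and constant along $E$. If several answers are valid, any of them may be returned. In one *round*, each participant solves at most one subproblem.

### 2.2 Primal decomposition

For $E=\{0\}$, problem (2) returns the cost and a subgradient at $q$. This is the primal subproblem. When $K$ is a cube, first-order information of this type requires $\Omega(m)$ queries even at constant accuracy [2].

### 2.3 Dual decomposition

For $E=\mathbb R^m$, the quota disappears and (2) is the dual subproblem. Cutting planes in price space, with the allocation recovered from an accuracy certificate, take a number of rounds that is linear in $m$ up to logarithmic factors [2,3]. Linear lower bounds for price-directive methods are proved in [4].

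### 2.4 Primal–dual techniques

A first family calls both classical subproblems in turn. It contains cross decomposition [5], its mean value version [6] and the CDM [1]. Cox [7] notes the absence of complexity results for cross decomposition. The lower bounds above do not cover this family, since an instance that is hard for one subproblem can be easy for the other.

A second family prices some constraints and rations the others, which is (2) with a coordinate subspace. This idea appears in the work of Obel [8] and Meijboom [9], and related hybrids are compared in [10]. For a general subspace, the response to (2) is a partial inverse in the sense of Spingarn [11]. We know of no earlier result showing that the choice of subspace changes the worst-case dependence on $m$.

A third family adds a quadratic penalty to the subproblems, as in ADMM. Its standard guarantee is $O(RG/\varepsilon)$ rounds [12], where $R$ and $G$ are the radii of $K$ and $P$ in the metric of the penalty. For centrally symmetric $K$, John's ellipsoid gives $RG\le\sqrt m$. In that case our contribution is to obtain this dependence on $m$, up to a logarithm, from linear prices and linear quotas. For a simplex, $RG\ge m$ in every metric. For general $K$, we know of no earlier bound that is sublinear in $m$, independent of $J$, and achieved with $O(m)$ numbers per message.

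Our analysis borrows three ideas. The Wills functional, used for sequential prediction by Mourtada [13], supplies a potential. Log-concavity controls its local behavior, as it does for the entropic barrier [14]. The price update anticipates a known part of its next input, as in [15]. Minimization problems in which the feasible set and the subgradient set are not polar to each other, as happens in our master problems, are studied in [16,17].

## 3 The mixed decomposition method

In this section $K$ is compact. We fix an inner product with norm $|\cdot|$, a subspace $E$ with $0<\dim E<m$, and $\varepsilon\in(0,1/2]$. Section 4.1 chooses the first two and removes compactness.

### 3.1 Description of the method

Let $g$ be a standard Gaussian vector, and let $w(A)=\mathbb E\max_{x\in A}\langle g,x\rangle$ be the Gaussian width of $A$. Define

$$
r_K=\max\{|x|:x\in(K-K)\cap E\},\qquad r_P=\max\{|\nu|:\nu\in(P-P)\cap E^\perp\},
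$$

$$
H=w(K)\,r_P+w(P)\,r_K. \tag{4}
$$

For a compact convex set $A$ and $\sigma>0$, put

$$
\Phi_{A,\sigma}(S)=\log\mathbb E\exp\Big(\max_{x\in A}\Big[\langle S+g/\sigma,x\rangle-\frac{|x|^2}{2\sigma^2}\Big]\Big). \tag{5}
$$

Proposition 1 shows that this function is smooth and convex, and that its gradient lies in $A$. We use $\Phi_K=\Phi_{K,\varepsilon/r_P}$ and $\Phi_P=\Phi_{P,1/r_K}$. The step-sizes are $\eta_K=\kappa\varepsilon^2$ and $\eta_P=\kappa\varepsilon$, with an absolute constant $\kappa$ fixed in Section 3.4.

The controller stores vectors $S_1,\dots,S_J$ and $R$, all initially zero. A round has four steps.

#### 3.1.1 Step 1: primal projection

Choose $\xi$ to minimize $\sum_j\Phi_K(S_j+\xi)$, and replace every $S_j$ by $S_j+\xi$. Set

$$
u_j=\nabla\Phi_K(S_j),\qquad q_j=(1-\varepsilon)u_j .
$$

A minimizer exists because $\Phi_K$ dominates the support function of $K$ and $0\in\operatorname{int}K$. Optimality gives $\sum_ju_j=0$, so the quotas are feasible.

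#### 3.1.2 Step 2: dual projection

Choose $\omega\in[0,1]^J$ to minimize the convex function

$$
\Phi_P\big(R+\eta_P\operatorname{avg}_j\omega_jq_j\big)-\frac{\eta_P}{\varepsilon}\operatorname{avg}_j\omega_j .
$$

Set $\pi=\nabla\Phi_P(R+\eta_P\operatorname{avg}_j\omega_jq_j)$. The optimality conditions are

$$
\omega_j>0\ \Rightarrow\ \langle\pi,q_j\rangle\le1/\varepsilon,\qquad
\omega_j<1\ \Rightarrow\ \langle\pi,q_j\rangle\ge1/\varepsilon. \tag{6}
$$

#### 3.1.3 Step 3: mixed subproblems

Every participant with $\omega_j>0$ solves (2) for $(E,q_j,\pi)$ and returns $y_j$ and $\nu_j$. The others are idle, and their terms below have weight zero.

#### 3.1.4 Step 4: update

Replace $S_j$ by $S_j-\eta_K\omega_j\nu_j$, and $R$ by $R+\eta_P\operatorname{avg}_j\omega_jy_j$.

### 3.2 The method in algorithmic form

1. Announce $E$.
2. Perform Steps 1–4 for $t=1,\dots,T$. Superscripts denote rounds.
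3. Compute $\bar y_j=\frac1T\sum_t\omega_j^ty_j^t$, $\ \bar x=\operatorname{avg}_j\bar y_j$ and $\gamma=\max_{\mu\in P}\langle\mu,\bar x\rangle$.
4. Return $\hat y_j=(\bar y_j-\bar x)/(1+\gamma)$.

After the first announcement, each message contains $O(m)$ numbers.

### 3.3 Resource–price interpretation

A participant receives a bundle and may trade away from it at the posted price, but only along $E$. Its answer can surprise the controller in two ways. The demand differs from the quota by a vector in $E$, and the marginal price differs from the posted price by a vector in $E^\perp$.

Each classical method eliminates one surprise and leaves the other unrestricted. A random subspace makes both small. A set of width $w$ can have radius of order $w$, but its random half-dimensional sections have radius $O(w/\sqrt m)$. This is the source of the saving.

When $K$ is not symmetric, a few quotas can be very expensive at the posted price. Step 2 sets those participants aside for the round and lets the price anticipate their absence.

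### 3.4 Proof of the method

We begin with the properties of the potential.

**Proposition 1.** *There are absolute constants $c_0,C_0>0$ such that $\Phi=\Phi_{A,\sigma}$ has the following properties.*

1. *It is smooth and convex, $\Phi(S)\ge\max_{x\in A}\langle S,x\rangle$, and $\Phi(0)\le w(A)/\sigma$.*
2. *For every $S$ there is a random vector $X_S\in A$ with $\mathbb EX_S=\nabla\Phi(S)$ for which the following holds. If*
$$
\mathbb E\,|\langle v,X_S-\mathbb EX_S\rangle|+\sigma|v|\le a\le c_0,
$$
*then $\Phi(S+v)\le\Phi(S)+\langle\nabla\Phi(S),v\rangle+C_0a^2$.*

*Proof.* See the Appendix. ∎

Fix a round and write

$$
\beta_j=2+\langle\pi,u_j\rangle,\qquad q'=\operatorname{avg}_j\omega_jq_j,\qquad y'=\operatorname{avg}_j\omega_jy_j .
$$

Since $\pi\in P$, $u_j\in K$ and $\sum_ju_j=0$, we have $\beta_j\ge1$ and $\operatorname{avg}_j\beta_j=2$. By (6), $\beta_j\le3/\varepsilon$ whenever $\omega_j>0$. The numbers $1+\langle\pi,q_j\rangle$ are nonnegative with average one, so (6) also gives

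$$
\operatorname{avg}_j(1-\omega_j)\le\varepsilon. \tag{7}
$$

The next proposition bounds the two surprises in the form that Proposition 1 requires.

**Proposition 2.** *If $\omega_j>0$ and $X\in K$ is a random vector with mean $u_j$, then*

$$
\mathbb E|\langle\nu_j,X-u_j\rangle|+\frac{\varepsilon}{r_P}|\nu_j|\le8\beta_j .
$$

*If $M\in P$ is a random vector with mean $\pi$, then*

$$
\mathbb E|\langle M-\pi,y'-q'\rangle|+\frac1{r_K}|y'-q'|\le11 .
$$

*Proof.* See the Appendix. ∎

Take $\kappa=\min\{c_0/24,\ 1/(384C_0)\}$.

**Proposition 3.** *If $T\ge H/(\kappa\varepsilon^4)$, then $\hat y$ is feasible and its error is at most $7\varepsilon$.*

*Proof.* Let $y^*$ be an optimal allocation.

*The quotas.* Step 1 does not increase $\operatorname{avg}_j\Phi_K(S_j)$. In Step 4, Proposition 1 applies with $a=8\eta_K\beta_j\le24\kappa\varepsilon\le c_0$ to every participant that is not idle. For these participants $\beta_j^2\le3\beta_j/\varepsilon$. Hence one round increases the average potential by at most

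$$
-\eta_K\operatorname{avg}_j\omega_j\langle\nu_j,u_j\rangle+384\,C_0\eta_K^2/\varepsilon .
$$

The initial value is at most $w(K)r_P/\varepsilon$. The final value is at least

$$
\operatorname{avg}_j\langle S_j,y_j^*\rangle=-\eta_K\sum_t\operatorname{avg}_j\omega_j^t\langle\nu_j^t,y_j^*\rangle ,
$$

where the common shifts $\xi$ cancel because $\sum_jy_j^*=0$. Therefore

$$
\frac1T\sum_t\operatorname{avg}_j\omega_j^t\langle\nu_j^t,u_j^t-y_j^*\rangle
\le\frac{w(K)r_P}{\kappa\varepsilon^3T}+384\,C_0\kappa\varepsilon\le2\varepsilon. \tag{8}
$$

*The prices.* Since $\pi$ is the gradient of $\Phi_P$ at $R+\eta_Pq'$, convexity gives

$$
\Phi_P(R+\eta_Pq')\le\Phi_P(R)+\eta_P\langle\pi,q'\rangle .
$$

Apply Proposition 1 at that point with $v=\eta_P(y'-q')$ and $a=11\eta_P$. We obtain

$$
\Phi_P(R+\eta_Py')\le\Phi_P(R)+\eta_P\langle\pi,y'\rangle+121\,C_0\eta_P^2 .
$$

The initial value is at most $w(P)r_K$. The final vector $R$ equals $\eta_PT\bar x$, so the final value is at least $\eta_PT\gamma$. Thus

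$$
\gamma\le\frac1T\sum_t\operatorname{avg}_j\omega_j^t\langle\pi^t,y_j^t\rangle+2\varepsilon. \tag{9}
$$

*The cost.* Convexity gives $f_j((1-\varepsilon)y_j^*)\le f_j(y_j^*)+\varepsilon$. Taking $z=(1-\varepsilon)y_j^*$ in (3) yields

$$
f_j(y_j)+\langle\pi,y_j\rangle\le f_j(y_j^*)+\varepsilon+(1-\varepsilon)\langle\pi,y_j^*\rangle+(1-\varepsilon)\langle\nu_j,u_j-y_j^*\rangle .
$$

By feasibility of $y^*$, the definition of $P$ and (7),

$$
\operatorname{avg}_j\omega_j\langle\pi,y_j^*\rangle=-\operatorname{avg}_j(1-\omega_j)\langle\pi,y_j^*\rangle\le\varepsilon .
$$

Multiply the previous inequality by $\omega_j$, average over $j$ and $t$, and use (8) and $f_j\ge0$. This gives

$$
\frac1T\sum_t\operatorname{avg}_j\omega_j^t\big[f_j(y_j^t)+\langle\pi^t,y_j^t\rangle\big]\le F^*+4\varepsilon. \tag{10}
$$

Each $\bar y_j$ is a convex combination of the points $y_j^t$ and $0$. By (7), the weight on $0$ is at most $\varepsilon$ on average over $j$. Together with (9) and (10), this shows that

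$$
F(\bar y)+\gamma\le F^*+7\varepsilon .
$$

*Feasibility.* By polarity, $\gamma$ is the gauge of $K$ at $-\bar x$, so $-\bar x=\gamma z$ for some $z\in K$. Hence $\hat y_j=(\bar y_j+\gamma z)/(1+\gamma)$ lies in $K$, and $\sum_j\hat y_j=0$. Finally, $F(\hat y)\le F(\bar y)+\gamma$ by convexity. ∎

## 4 Convergence rate analysis and lower bounds

### 4.1 Convergence rate analysis

It remains to make $H$ small. We use three known results from convex geometry.

**(G1)** If $D\subset\mathbb R^m$ is bounded and $L$ is a uniformly random subspace of codimension $k\ge1$, then $\mathbb E\operatorname{diam}(D\cap L)\le Cw(D)/\sqrt k$. This is the $M^*$ bound; see [18, Section 9.4].

**(G2)** Every convex body $Q=-Q$ admits an inner product with $w(Q)w(Q^\circ)\le Cm\log(m+1)$. This is due to Figiel, Tomczak-Jaegermann and Pisier; see [19, Chapter 3].

**(G3)** Every convex body $Q$ with barycenter $0$ admits an inner product with $w(Q)w(Q^\circ)\le Cm\log^\tau(m+1)$, where $C$ and $\tau$ are absolute constants. This is the isotropic $M$-estimate of Bizeul and Klartag [20], combined with the mean-width estimate of E. Milman [21].

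Choose $E$ uniformly among the subspaces of dimension $\lfloor m/2\rfloor$. Then $E^\perp$ is also uniform, and both have codimension at least $m/3$. Since $w(A-A)=2w(A)$, (G1) gives

$$
\mathbb EH\le C\,\frac{w(K)\,w(K^\circ)}{\sqrt m}. \tag{11}
$$

We fix a subspace for which $H$ is at most this bound. A random one is within a factor $4$ of it with probability at least $3/4$.

The set $K$ may be unbounded, and the origin may be close to its boundary. One linear inequality deals with both difficulties. Under our assumptions $K^\circ$ is a convex body. Let $s$ be its barycenter, and put

$$
K_\varepsilon=\{z\in K:\langle s,z\rangle\ge-2/\varepsilon\}.
$$

**Proposition 4.** *The set $K_\varepsilon$ is compact and has $0$ in its interior. Replacing $K$ by $K_\varepsilon$ increases the optimal value of (1) by at most $2\varepsilon$. For a suitable inner product,*

$$
w(K_\varepsilon)\,w(K_\varepsilon^\circ)\le Cm\log^\tau(m+1)/\varepsilon .
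$$

*Proof.* See the Appendix. ∎

**Theorem 1.** *Let $K$ satisfy the assumptions of Section 2.1 and let $0<\varepsilon\le1/2$. There is a deterministic method, using one subspace of dimension $\lfloor m/2\rfloor$, with the following property. For every $J$ and all admissible costs, it returns a feasible allocation with error at most $\varepsilon$ after*

$$
O\big(\sqrt m\,\log^\tau(m+1)\,/\,\varepsilon^{5}\big)
$$

*rounds of mixed subproblems over $K_{\varepsilon/9}$. If $K=-K$, the subproblems are over $K$ itself and $O(\sqrt m\log(m+1)/\varepsilon^4)$ rounds suffice. The implied constants are absolute.*

*Proof.* Run the method with parameter $\varepsilon/9$ on $K_{\varepsilon/9}$. Proposition 4 and (11) give $H\le C\sqrt m\log^\tau(m+1)/\varepsilon$. By Propositions 3 and 4, the total error is at most $7\varepsilon/9+2\varepsilon/9$. If $K=-K$, then $K$ is compact and $s=0$, and we use (G2) in place of Proposition 4. ∎

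### 4.2 Alternating between the classical subproblems

The next result allows the controller to choose, in every round and for every participant, either $E=\{0\}$ or $E=\mathbb R^m$. The choice, the quota and the price may depend on all previous answers. This covers every deterministic extension of the CDM that retains its two subproblems.

**Theorem 2.** *Let $m=2k$, $J=2$ and*

$$
K=\{(a,b)\in\mathbb R^k\times\mathbb R^k:\|a\|_1\le2,\ \|b\|_\infty\le1\}.
$$

*For every deterministic method that uses only primal and dual subproblems and stops after fewer than $\lfloor m/24\rfloor$ rounds, there are admissible costs on which its error is at least $1/32$.*

*Proof.* We construct costs with values in $[-4,4]$ and rescale at the end. The second cost is $f_2(a,b)=\|a\|_1$. The first is built in response to the queries.

Let $N=\lfloor k/12\rfloor$. For indices $i,l$ and sets $U,V\subset\{1,\dots,k\}$ of size at most $N$, define

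$$
\ell_{U,l}(a,b)=-\sum_{i'\in U}a_{i'}+b_l-\frac1k\sum_{l'}b_{l'},\qquad
x_{i,V}=\Big(e_i-\frac1k\mathbf 1,\ -\mathbf 1_V\Big)\in K .
$$

Then $|\ell_{U,l}|\le4$ on $K$, and

$$
\ell_{U,l}(x_{i,V})\le-1+2N/k\le-5/6\qquad\text{if }i\in U\text{ or }l\in V. \tag{12}
$$

We maintain two growing index sets $I$ and $L$, initially empty. They determine the shrinking families

$$
\mathcal C=\{\ell_{U,l}:U\supseteq I,\ l\notin L\},\qquad
\mathcal X=\{x_{i,V}:i\notin I,\ V\supseteq L\}.
$$

We also record affine functions, called *cuts*, and pairs $(x,h)$. Initially the only cut is the constant $-4$, and the pairs are $(x,4)$ for all $x\in K$. Three properties are preserved:

* (a) $\ell(x)\le h$ for every recorded cut $\ell$ and every recorded pair $(x,h)$;
* (b) the same holds for every $\ell\in\mathcal C$;
* (c) every recorded cut is at most $-5/6$ on $\mathcal X$.

*A primal query at $x$.* Choose $\ell_{U,l}\in\mathcal C$ with the largest value at $x$. Record it, which preserves (a) because of (b). Add $l$ to $L$, so that (c) holds by (12). Let $h$ be the maximum of the recorded cuts at $x$, and record $(x,h)$. This preserves (a) and (b). Answer with $h$ and the slope of a maximizing cut.

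*A dual query at $\pi$.* Choose $x_{i,V}\in\mathcal X$ minimizing $\langle\pi,\cdot\rangle$. Record $(x_{i,V},-5/6)$, which preserves (a) because of (c). Add $i$ to $I$, so that (b) holds by (12). Let $(y,h)$ minimize $h+\langle\pi,y\rangle$ over the recorded pairs, and answer with $y$ and $h$. Record the cut $z\mapsto h+\langle\pi,y-z\rangle$. It satisfies (a) by the choice of $(y,h)$, and (c) by the choice of $x_{i,V}$.

Let the output be $(x,-x)$, and process $x=(a,b)$ as one more primal query. At most $N$ queries have been processed, so $|I|+|L|\le N$ and both families stay nonempty. Define $f_1$ as the maximum of the recorded cuts. By (a), it takes values in $[-4,4]$ on $K$ and all the answers are correct for it.

Consider the moment just before the last query. The value $f_1(x)$ is at least the average of $\ell_{I,l}(x)$ over $l\notin L$, which is at least $-\|a\|_1-2N/k$. Hence

$$
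f_1(x)+f_2(-x)\ge-1/6 .
$$

Now use the final sets, and let $z$ be the average of $x_{i,L}$ over $i\notin I$. By (c), $f_1(z)\le-5/6$. The first component of $z$ has $\ell_1$-norm $2|I|/k\le1/6$. Hence

$$
f_1(z)+f_2(-z)\le-2/3 .
$$

The gap is at least $1/2$. Averaging over the two participants and rescaling to $[0,1]$ divides it by $16$. ∎

The set in Theorem 2 is symmetric. On this set, Theorem 1 achieves any fixed accuracy in $O(\sqrt m\log m)$ rounds.

### 4.3 Optimality for a single subspace

No choice of one subspace improves the exponent $1/2$. The example is in the spirit of the saturation phenomena of Szarek and Tomczak-Jaegermann [22], but it is explicit.

**Theorem 3.** *Let $m=k^2$ with $k\ge2$, let $J=2$, and let $K$ be the unit ball of the norm $\|y\|=\sum_i\max_l|y_{il}|$ on $k\times k$ matrices. For every subspace $E$ and every deterministic method that uses (2) with this subspace for $T\le\sqrt m/6$ rounds, there are admissible costs on which its error is at least $1/20$.*

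*Proof.* The dual norm is $\|p\|_*=\max_i\sum_l|p_{il}|$. Let $e_{il}$ be the coordinate functionals. By the Hahn–Banach theorem,

$$
c_{il}:=\max\{y_{il}:y\in E\cap K\}=\min_{v\in E^\perp}\|v-e_{il}\|_* .
$$

*Case 1: some row $i$ has $c_{il}\le2/3$ for all $l$.* Choose $v_l\in E^\perp$ with $\|v_l-e_{il}\|_*\le2/3$. For signs $\sigma_l$ to be determined, let

$$
f_1(y)=\frac12+\frac3{10}\max_l\sigma_l\langle v_l,y\rangle,\qquad f_2=0 .
$$

Since $\|v_l\|_*\le5/3$, the values of $f_1$ lie in $[0,1]$. This cost is constant along $E$. An answer to (2) is therefore obtained from an answer for the zero cost, by adding a subgradient of $f_1$ at $q$ to the multiplier.

We use the classical resisting oracle [2]. At a quota $q$, choose an undecided index $l$ maximizing $|\langle v_l,q\rangle|$, and fix $\sigma_l$ so that $\sigma_l\langle v_l,q\rangle\ge0$. The maximum defining $f_1(q)$ is then attained at a decided index, whatever the remaining signs are. Treat the first participant's output as one more query. Its cost is at least $1/2$.

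Complete the signs arbitrarily. The matrix whose row $i$ is $-\sigma$ and whose other rows vanish belongs to $K$. Its cost is at most $1/2-1/10$. The error is thus at least $1/20$.

*Case 2: every row $i$ has an index $l(i)$ with $c_{i,l(i)}>2/3$.* Choose $z_i\in E\cap K$ whose entry $(i,l(i))$ exceeds $2/3$. For signs $\sigma_i$, put $p=\sum_i\sigma_ie_{i,l(i)}$. The other rows of $z_i$ contribute less than $1/3$ to its norm, so

$$
\|p\|_*=1,\qquad 1/3\le\langle p,\sigma_iz_i\rangle\le1 . \tag{13}
$$

Let $Z=\{\frac1k\sum_it_iz_i:|t_i|\le1\}$, and let $f_2$ be the distance to $Z$ in the norm $\|\cdot\|$. For a polytope $D\subset E\cap K$, define the convex function

$$
f_D(y)=\min\{\theta\in[0,1]:\ y\in(1-\theta)D+\theta K\}.
$$

The first cost will be $f_1=f_D$ with $D=\operatorname{conv}\{\sigma_iz_i\}$. The point $\frac1k\sum_i\sigma_iz_i$ and its negative form a feasible allocation of cost zero, so $F^*=0$.

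At each query, let $D'$ be the convex hull of the points $\sigma_iz_i$ with $i$ decided and the points $\pm z_i$ with $i$ undecided. Solve (2) for $f_{D'}$, writing the solution as $y=(1-\theta)d+\theta z$ with $d\in D'$ and $z\in K$. Since $D'\subset E$, the quota does not restrict $d$. We may therefore take $d$ to be one of the listed points that minimizes $\langle\pi,\cdot\rangle$. If its index is undecided, fix that sign so that $d=\sigma_iz_i$.

For every completion of the signs, $f_1\ge f_{D'}$ on $K$ with equality at $y$. Hence the returned solution and multiplier remain valid. At most one sign is fixed in each round.

Let $(y,-y)$ be the output, and let $\frac1k\sum_it_iz_i$ be a point of $Z$ nearest to $y$. Choose the remaining signs so that $\sigma_it_i\le0$. By (13),

$$
\langle p,y\rangle\le T/k+f_2(y).
$$

The affine function $\frac34(\frac13-\langle p,\cdot\rangle)$ is at most $0$ on $D$ and at most $1$ on $K$, so it lies below $f_1$. Since $f_2$ is even,

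$$
f_1(y)+f_2(-y)\ge\tfrac34\big(\tfrac13-T/k\big)\ge\tfrac18 .
$$

The error is at least $1/16$. ∎

## 5 Applications

### 5.1 Allocation of many divisible resources

Suppose that $J$ users share $m$ divisible resources, such as the bandwidths of $m$ channels. Each user has a continuous concave utility with values in $[0,1]$, which may couple the channels in any way. Choose units in which the equal share is the vector $\mathbf 1$. Then $K=\mathbb R_+^m-\mathbf 1$ and $s=-\mathbf 1/(m+1)$, and $K_\varepsilon$ simply caps the sum of a user's consumptions.

Theorem 1 finds a feasible allocation whose average utility is within $\varepsilon$ of the optimum in $\tilde O(\sqrt m/\varepsilon^5)$ rounds, however many users there are.

### 5.2 Sharing a covariance budget

Suppose that transmitters choose positive semidefinite $n\times n$ matrices whose sum is a prescribed positive definite matrix. Their continuous concave utilities again take values in $[0,1]$. After a congruence, $K=\{Y:Y\succeq-I\}$. Here $m=\Theta(n^2)$ and the additional inequality is a trace cap.

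Theorem 1 gives $\tilde O(n/\varepsilon^5)$ rounds. The cutting-plane guarantee is of order $n^2$, up to logarithmic factors.

## 6 Conclusions and future work

For bounded convex costs on a common convex set, coupling prices and quotas lowers the worst-case number of rounds at fixed accuracy from about $m$ to about $\sqrt m$. The saving requires both to act in the same subproblem. No deterministic schedule of the two classical subproblems achieves it, and no single priced subspace improves its exponent.

Several questions remain open. Theorem 3 does not cover methods that change the subspace between rounds, and neither lower bound covers randomized methods. The powers of $1/\varepsilon$ have not been optimized. The controller's problems are convex and involve log-concave integrals, but we have not analyzed their approximate solution or tested the method numerically.

## Appendix

### Proof of Proposition 1

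The maximum in (5) is convex in $S$, so $\Phi$ is convex by Hölder's inequality. Restricting the maximum to one $x\in A$ gives $\Phi(S)\ge\langle S,x\rangle$, because $\mathbb E\,e^{\langle g,x\rangle/\sigma}=e^{|x|^2/2\sigma^2}$.

McMullen's bound on the Wills functional [23], in the Gaussian form of Vitale [24], states that every compact convex set $B$ satisfies

$$
\mathbb E\exp\max_{x\in B}\big(\langle g,x\rangle-|x|^2/2\big)\le e^{w(B)} .
$$

Taking $B=A/\sigma$ gives $\Phi(0)\le w(A)/\sigma$.

Put $V(z)=\operatorname{dist}(z,A)^2/(2\sigma^2)$. The substitution $z=\sigma^2S+\sigma g$ shows that

$$
\Phi(S)=\log\int e^{\langle S,z\rangle-V(z)}\frac{dz}{(2\pi\sigma^2)^{m/2}}-\frac{\sigma^2|S|^2}{2}. \tag{14}
$$

In particular, $\Phi$ is smooth. Let $Z$ have density proportional to the integrand, which is log-concave. Let $X_S$ be the Euclidean projection of $Z$ onto $A$. Then $Z-X_S=\sigma^2\nabla V(Z)$.

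The map $\nabla V$ is $\sigma^{-2}$-Lipschitz and the density has Gaussian tails. Integration by parts gives

$$
\mathbb E\nabla V(Z)=S,\qquad
\mathbb E\langle v,\nabla V(Z)-S\rangle^2=\mathbb E\langle v,\nabla^2V(Z)v\rangle\le|v|^2/\sigma^2 .
$$

The first identity and (14) give $\nabla\Phi(S)=\mathbb EZ-\sigma^2S=\mathbb EX_S$. The second shows that $Y=\langle v,Z-\mathbb EZ\rangle$ satisfies

$$
\mathbb E|Y|\le\mathbb E|\langle v,X_S-\mathbb EX_S\rangle|+\sigma|v|\le a .
$$

Borell's lemma for log-concave distributions [25, Section 2.4] gives $\mathbb E|Y|^n\le(Cn\,\mathbb E|Y|)^n$ for all $n\ge1$, with an absolute constant $C$. Since $\mathbb EY=0$, for $a\le c_0=1/(2eC)$ we obtain

$$
\mathbb Ee^Y\le1+\sum_{n\ge2}(eCa)^n\le1+2e^2C^2a^2 .
$$

Finally, (14) implies

$$
\Phi(S+v)-\Phi(S)-\langle\nabla\Phi(S),v\rangle=\log\mathbb Ee^Y-\sigma^2|v|^2/2 .
$$

The claim follows with $C_0=2e^2C^2$. ∎

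### Proof of Proposition 2

We drop the index $j$ in the first part. Since $f\ge0$ and $\pi\in P$, we have $\varphi\ge-1$. With $f\le1$, inequality (3) gives

$$
\langle\nu,z-q\rangle\le2+\langle\pi,z\rangle\qquad(z\in K). \tag{15}
$$

Taking $z=0$ gives $\langle\nu,q\rangle\ge-2$. Taking $z=u$ gives $\varepsilon\langle\nu,u\rangle\le\beta$, and hence $\langle\nu,q\rangle\le\beta/\varepsilon$. Substituting back into (15),

$$
\langle\nu-\pi,z\rangle\le2+\beta/\varepsilon\le2\beta/\varepsilon\qquad(z\in K).
$$

Thus $\nu-\pi\in-(2\beta/\varepsilon)P$. Also $\pi\in P\subseteq(2\beta/\varepsilon)P$. It follows that $\nu\in(2\beta/\varepsilon)(P-P)$. As $\nu\in E^\perp$, we conclude that $\varepsilon|\nu|/r_P\le2\beta$.

Next, $-\varepsilon\langle\nu,u\rangle\le2\varepsilon/(1-\varepsilon)\le2$. By (15),

$$
\langle\nu,X-u\rangle=\langle\nu,X-q\rangle-\varepsilon\langle\nu,u\rangle\le4+\langle\pi,X\rangle .
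$$

The left side has mean zero and the right side is nonnegative. Therefore

$$
\mathbb E|\langle\nu,X-u\rangle|\le2(4+\langle\pi,u\rangle)=2(\beta+2)\le6\beta .
$$

This proves the first assertion.

For the second, $y'$ and $q'$ belong to $K$, and their difference belongs to $E$. Hence $|y'-q'|\le r_K$. Since $\sum_jq_j=0$,

$$
\langle\pi,q'\rangle=-\operatorname{avg}_j(1-\omega_j)\langle\pi,q_j\rangle\le1 .
$$

The quota is feasible in (2), so $\langle\pi,y_j\rangle\le\varphi_j\le1+\langle\pi,q_j\rangle$. Consequently $\langle\pi,y'\rangle\le2$.

The random variables $1+\langle M,y'\rangle$ and $1+\langle M,q'\rangle$ are thus nonnegative, with means at most $3$ and $2$. Their mean absolute deviations are at most $6$ and $4$. Adding the three bounds gives $11$. ∎

### Proof of Proposition 4

*Compactness.* Put $Q=K^\circ-s$. For $z\in K_\varepsilon$ and $p\in K^\circ$, we have $\langle p-s,z\rangle\le1+2/\varepsilon$. The polar of $K_\varepsilon$ is the convex hull of $K^\circ$ and $-\varepsilon s/2$. Therefore

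$$
K_\varepsilon\subseteq(1+2/\varepsilon)Q^\circ,\qquad K_\varepsilon^\circ\subseteq Q+[-s,s]. \tag{16}
$$

Since $0\in\operatorname{int}Q$, the set $K_\varepsilon$ is compact. It clearly contains a neighborhood of $0$.

*Optimal value.* Let $y$ be feasible for (1). The numbers $1-\langle s,y_j\rangle$ are nonnegative with average one. Let $\chi_j=0$ if $\langle s,y_j\rangle<-1/\varepsilon$, and $\chi_j=1$ otherwise. Then $\delta=\operatorname{avg}_j(1-\chi_j)\le\varepsilon$.

The vector $d=\operatorname{avg}_j(1-\chi_j)y_j$ belongs to $\delta K$. It also equals $-\operatorname{avg}_j\chi_jy_j$, so $\langle s,d\rangle\ge-1$. Define

$$
\tilde y_j=\frac{\chi_jy_j+d}{1+\delta}.
$$

These points lie in $K$, sum to zero, and satisfy $\langle s,\tilde y_j\rangle\ge-1/\varepsilon-1\ge-2/\varepsilon$. By convexity, $f_j(\tilde y_j)\le f_j(\chi_jy_j)+\delta$. Hence $F(\tilde y)\le F(y)+2\delta$.

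*Widths.* Apply (G3) to $Q$ and rescale the inner product so that $w(Q)$ and $w(Q^\circ)$ are both at most $W$, where $W\ge1$ and $W^2\le Cm\log^\tau(m+1)$. Work in orthonormal coordinates, and replace the inner product on allocations by the one with Gram matrix $\Gamma=I+ss^{\mathsf T}$.

The new width of a set of allocations is computed with a Gaussian vector of covariance $\Gamma$. That vector has the law of $g+\zeta s$, with $\zeta$ an independent standard normal variable. On $K_\varepsilon$ we have $|\langle s,z\rangle|\le2/\varepsilon$. By (16), the new width of $K_\varepsilon$ is at most

$$
(1+2/\varepsilon)W+2/\varepsilon\le5W/\varepsilon .
$$

The new width of a set of prices is computed with covariance $\Gamma^{-1}\preceq I$. By Jensen's inequality, the width of $Q$ does not increase. The width of $[-s,s]$ is at most $(s^{\mathsf T}\Gamma^{-1}s)^{1/2}\le1$. By (16), the new width of $K_\varepsilon^\circ$ is at most $2W$. The product of the two widths is at most $10W^2/\varepsilon$. ∎
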